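# Almost-Linear Flow Networks for Structured Sparsity with Circular Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mairal, Jenatton, Obozinski and Bach compute the proximal operator of a sum of $\ell_\infty$-norms over overlapping groups by solving a flow problem, and they shrink its graph when groups are nested. We ask how far the graph can be shrunk when the groups are the translates of a window. For discs of radius $r$ in an image of $p$ pixels, their graph has $\Theta(pr^2)$ arcs, and geometric range searching reduces this to $O(pr^{2/3}\log r)$. We construct an exact, translation-invariant graph with $p\,r^{o(1)}$ arcs. We also prove lower bounds for translation-invariant graphs. They need $2^{\Omega(\sqrt{\log r})}$ arcs per pixel, and polynomially many if the unique-path condition of Mairal et al. is kept.

## 1 Introduction

Sums of norms over overlapping groups are a standard way to encode spatial structure in sparse models. For sums of $\ell_\infty$-norms, Mairal et al. [1] reduce the proximal problem to a flow problem with one arc for each membership of a variable in a group. Their background subtraction experiment uses all translates of a $3\times3$ window. For larger windows the graph grows with the area of the window. Their simplification for nested groups does not help, since no translate contains another.

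Auxiliary vertices do help. Sliding-maximum algorithms give $O(1)$ arcs per pixel for squares [2] and $O(r)$ for discs of radius $r$ [3]. Radial decompositions of discs are cheaper but approximate [4]. The best exact bound we know comes from Katz and Sharir [5], who partition the containments between $N$ points and $N$ congruent discs into bicliques of total size $O(N^{4/3}\log N)$. On tiles of side $r$, this gives $O(r^{2/3}\log r)$ arcs per pixel. Bicliques remain the usual tool for geometric flow problems [6, 7], and the exponent $4/3$ is optimal for biclique covers of general unit disc graphs [8].

Our results are the following.

- All discs of radius $r$ in an image have an exact flow graph with $r^{o(1)}$ arcs per pixel. The exponent $2/3$ thus drops to $0$.
- The proximal operator can consequently be computed to high accuracy in time $p^{1+o(1)}$, even when each group covers a constant fraction of the image.
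- For translation-invariant graphs, the cost per pixel cannot be polylogarithmic. It becomes polynomial if paths must be unique, as in [1], or if a random set of extreme pixels is removed from the disc.

Two earlier ideas guide the construction. Work on parametric shortest paths shows that the path sums of a small graph can form a polygon with superpolynomially many vertices [9, 10]; see also [11]. Those polygons are designed for the purpose, whereas we must produce a prescribed set of lattice points. The reuse of an occupied register comes from Ben-Or and Cleve [12] and from catalytic computation [13].

## 2 Structured Sparse Models with Sliding Windows

The variables are the $p$ pixels of a rectangle $X\subset\mathbb Z^2$ whose sides have length at least $r$. A window $B\subseteq\mathbb Z^2\cap[-r,r]^2$ defines the family $\mathcal G$ of groups $(x+B)\cap X$, for $x\in X$. Our main window is
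$$D_r=\{v\in\mathbb Z^2:|v|\le r\},$$
where $|\cdot|$ is the Euclidean norm. The proximal problem is
$$\min_{\mathbf w\in\mathbb R^p}\ \tfrac12\|\mathbf u-\mathbf w\|_2^2+\lambda\sum_{g\in\mathcal G}\eta_g\|\mathbf w_g\|_\infty. \tag{1}$$
After changing signs, we may assume $\mathbf u\ge0$.

The canonical graph of [1] has an arc $(s,g)$ of capacity $\lambda\eta_g$ for each group and an uncapacitated arc $(g,j)$ for each $j\in g$. It also has arcs $(j,t)$, on which a flow $\bar\xi_j$ costs $\frac12(\mathbf u_j-\bar\xi_j)^2$. A flow of minimum cost gives the solution $\mathbf u-\bar\xi$ of (1).

We say that an acyclic graph *represents* $\mathcal G$ if its vertices include the groups and the variables, and $j$ is reachable from $g$ exactly when $j\in g$. Its arcs have infinite capacity and zero cost, and $s,t$ are attached as above.

**Lemma 1 (Reachability suffices).** *Every graph representing $\mathcal G$ has the same feasible vectors $\bar\xi$ as the canonical graph.*

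This is Lemma 2 of [1] with auxiliary vertices allowed and without the requirement that paths be unique. Appendix A gives the short proof.

## 3 A Small Flow Formulation for Discs

### 3.1 Graph Model

A *scheme* is an acyclic directed multigraph with an initial state, a final state, and a label in $\mathbb Z^2$ on each arc. It *generates* the set of sums of labels along paths from the initial to the final state. Its *size* is its number of arcs.

**Lemma 2 (From schemes to graphs).** *A scheme of size $S$ generating $B$ yields a graph with $O(pS)$ arcs representing the translates of $B$.*

The graph places one copy of each state at each pixel. We call such graphs *translation-invariant*. Our main result is the following.

**Theorem 1 (Exact generation of discs).** *The disc $D_r$ is generated by a scheme of size*
$$\exp\big((\log r)^{3/4}(\log\log r)^{O(1)}\big)=r^{o(1)},$$
*which can be constructed within a time bound of the same form.*

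The difficulty lies at the boundary. The convex hull of $D_r$ has $\Theta(r^{2/3})$ vertices [14], and there are too few states to record which one a path is heading for.

A path will therefore guess the binary digits of its direction, forget them, and guess them again when it needs them. Each guess comes with a move in the guessed direction, and these moves have total length about $r$. If the guesses agree, the path reaches the circle and its calculations are correct. If they disagree, the path bends and falls short of the circle. We arrange that this shortfall exceeds the damage caused by wrong calculations.

The rest of this section describes the scheme. The proofs are in Appendix B.

### 3.2 Scales and Elementary Programs

Since $D_r$ depends only on $\lfloor r^2\rfloor$, we take $r$ dyadic with $O(\log r)$ bits. Let $n=\lceil\log_2r\rceil$, assumed large throughout. For an absolute constant $C$ fixed in Lemma 4, set
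$$Q=2^{\lceil\sqrt n(\log n)^C\rceil},\quad T=6nQ,\quad h=\lceil\log_2(4nT)\rceil,\quad L=\lceil\sqrt{n/h}\,\rceil,$$
$$\mu=2^h,\qquad m=\mu^L,\qquad \Lambda=32\mu.$$
Then $h\ge\sqrt n$, $4\le L\le h$, and $\log m=n^{3/4}(\log n)^{O(1)}$. The scheme will have size $m^{O(1)}$.

We use two sequences of angular scales,
$$\sigma_i=\mu^{-i},\qquad \delta_k=\sigma_{I_k}=m^{-k-3},\quad\text{where } I_k=(k+3)L.$$
Fix a depth $K\ge0$ with $\delta_K\ge1/r$. Then $K+3\le L$, so $T^{K+1}\le m$. For $0\le k\le K$, put
$$\rho_k=rT^{k-K-1}\in[r/m,r],\qquad U_k=\rho_k\delta_k^2.$$

**Angles.** Binary position $q$ has weight $2^{-q}$. For $1\le k\le K$, *block $k$* consists of the positions $I_{k-1}h<q\le I_kh$. A position in a block is *free* unless it is among the first $3h$ positions of that block or satisfies $q\equiv1\pmod h$.

An *offset* is a multiple of $m^{-2}\delta_K$ in $[0,8)$ whose free bits vanish. It has at most $3+5Lh+K(3h+L)$ other bits, so there are $m^{O(1)}$ offsets.

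Fix an offset $\alpha$. An *angle* $\theta$ is obtained from $\alpha$ by filling in the free bits. Let $\theta|_i$ be the result of clearing the free bits beyond position $ih$. Write $\theta_k=\theta|_{I_k}$, and say that $\theta$ has *level $k$* if $\theta=\theta_k$. Then $\theta_0=\alpha$ and
$$0\le\theta-\theta|_i<\sigma_i/2,\qquad \theta_k=\theta_{k-1}+d_k\delta_k, \tag{2}$$
where the *digit* $d_k$ is an integer in $[0,m\mu^{-3})$.

**Norms.** Let $\nu(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=(-\sin\theta,\cos\theta)$. For $0<\sigma\le1$, define
$$\|x\|_{\theta,\sigma}^2=\langle x,\nu(\theta)\rangle^2+\sigma^2\langle x,\tau(\theta)\rangle^2.$$
This norm lies between $\sigma|x|$ and $|x|$. It is nondecreasing in $\sigma$, and multiplying $\sigma$ by $c\ge1$ multiplies it by at most $c$. Rotating the frame gives, for real $\theta$ and $\varphi$,
$$|\langle x,\nu(\varphi)\rangle|\le\Big(1+\frac{|\varphi-\theta|}{\sigma}\Big)\|x\|_{\theta,\sigma}, \tag{3}$$
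$$\|x\|_{\varphi,\sigma}\le2\|x\|_{\theta,\sigma}\quad\text{if }|\varphi-\theta|\le\sigma. \tag{4}$$

A function is *fast* if a fixed multitape Turing machine computes it in time $n(\log n)^{O(1)}$ from its arguments and the parameters of the construction, which together have $O(n)$ bits. For a partial function, the machine also reports whether the value is defined.

**Lemma 3 (Reduced bases).** *Given an angle $\theta$ and a power of two $\sigma\in[2^{-n},1]$, a fast function returns a basis $e_1,e_2$ of $\mathbb Z^2$ and powers of two $\ell_1\le\ell_2$ such that, for $a=1,2$ and every real vector $x=x_1e_1+x_2e_2$,*
$$\|e_a\|_{\theta,\sigma}\le\ell_a,\qquad |x_a|\,\ell_a\le4\|x\|_{\theta,\sigma}. \tag{5}$$

The next lemma lets a path move by a computed vector while limiting the effect of false information.

**Lemma 4 (Robust emission).** *Let $F(\theta,z)\in\mathbb Z^2$ be a fast partial function of a level-$k$ angle and a string $z$, with $\|F(\theta,z)\|_{\theta,\delta_k}\le A\le r$ wherever it is defined. If $C$ is large enough, there is an acyclic deterministic program $\mathtt{Emit}_k[F]$ with at most $Q$ states. It queries bits of $z$ and free bits of $\theta$, its transitions emit fixed integer vectors, and it has two properties.*

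*(a) If all answers are those of one pair $(\theta,z)$, it emits a total of $F(\theta,z)$ when this is defined, and aborts otherwise.*

*(b) Let $I_0\le i\le I_k$. Suppose that all answers about angle positions at most $ih$ agree with an angle $\vartheta=\vartheta|_i$. Whatever the other answers are, the total $e$ of a completed execution satisfies*
$$\|e\|_{\vartheta,\sigma_i}\le16A\Lambda^{I_k-i}.$$

We always use $\mathtt{Emit}_k$ with $A=\mu^{-2}U_k$.

### 3.3 Reading the Direction

Call $\theta_k$ *regular* if Lemma 3 gives $\ell_2\le m^{-10}r\delta_k^2$ for $(\theta_k,\delta_k)$. For a real vector $x$, let $[x]_k$ be a lattice vector whose coordinates in that basis differ from those of $x$ by at most one. It is obtained by a fixed finite-precision rounding rule.

Let $W_0$ be a lattice point within distance one of $\rho_0\nu(\alpha)$. For $k\ge1$ and regular $\theta_{k-1}$, define
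$$a_k=[\rho_k\delta_k\tau(\theta_{k-1})]_{k-1},\quad b_k=[-\tfrac12\rho_k\delta_k^2\nu(\theta_{k-1})]_{k-1},\quad c_k=[\rho_k\nu(\theta_{k-1})]_{k-1},$$
$$W_k=c_k+d_ka_k+d_k^2b_k.$$
Thus $W_k$ is a rounded Taylor expansion of $\rho_k\nu(\theta_k)$. These quantities are undefined if $\theta_{k-1}$ is not regular, as is any expression that uses them.

Storing a digit at every level of a recursion would need too many states. All levels therefore share one integer register $z=(z_1,z_2)$, with
$$0\le z_1\le Z,\qquad 0\le z_2\le Z^2,\qquad Z=nm\mu^{-3}\le m.$$
An execution aborts if the register leaves this range. Inside $\mathtt{Emit}_k$, a query about $z$ is answered from the current register. A query about angle position $q$ is answered by calling $\mathtt{Read}_k(q)$.

> **Algorithm 1: Reading one bit of the direction.**
>
> $\mathtt{Read}_k(q)$ runs $\mathtt{Step}_k^+(q)$ and then $\mathtt{Step}_k^-(q)$, and returns the second answer.
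>
> $\mathtt{Step}_0^\pm$ emits $W_0$ and does nothing else.
>
> $\mathtt{Step}_k^\pm(q)$, for $k\ge1$:
> 1. Run $\mathtt{Emit}_{k-1}[\mp(z_1a_k+z_2b_k)]$.
> 2. Guess the free bits of block $k$, giving a digit $d$. Set $z\leftarrow z\pm(d,d^2)$. Forget the guess, except for bit $q$ if it lies in this block.
> 3. Run $\mathtt{Emit}_{k-1}[\pm(z_1a_k+z_2b_k)+c_k-TW_{k-1}]$.
> 4. If $q$ lies in an earlier block, obtain its bit from $\mathtt{Read}_{k-1}(q)$.
> 5. Make dummy calls to $\mathtt{Read}_{k-1}$ until lines 1–5 have called it exactly $T/2$ times. Return bit $q$.

When the guesses agree, the old contents of the register cancel between lines 1 and 3.

### 3.4 Generating the Pixels

In this subsection $\delta=\delta_K$ and $\omega=m^{-14}r\delta^2$. Distances and bases refer to $\|\cdot\|_{\theta,\delta}$.

Fix $\chi\in\mathbb Z^2$ with $|\chi_1|,|\chi_2|\le3m^{12}$. Compute a dyadic point $y=y_1e_1+y_2e_2$ within $\omega/4$ of
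$$r\nu(\theta)+\omega\chi_1\nu(\theta)+\omega\chi_2\tau(\theta)/\delta,$$
and let
$$\Pi=\{x_1e_1+x_2e_2:\ x_a\in\mathbb Z,\ |x_a-y_a|\,\ell_a\le4\omega\text{ for }a=1,2\}.$$
By (5), $\Pi$ contains every lattice point within $\omega$ of $y$, and all its points are within $8\omega$ of $y$.

Define the *patch* $P(\theta,\chi)=\Pi\cap D_r$, provided this set is nonempty and either $\ell_2>8\omega$ or $\Pi\subseteq D_r$. Otherwise the patch is undefined. If $\ell_2>8\omega$, then $\Pi$ lies on a line, and the patch is a lattice segment found by solving a quadratic inequality. The condition $\Pi\subseteq D_r$ is tested at the corners of $\Pi$.

In both cases the patch is a box in the basis $e_1,e_2$, with at most $2r+1$ points on each side. An interval $\{0,\dots,N\}$ is the set of subset sums of consecutive powers of two and one remainder. Padding with zeros, we obtain fast partial functions $f_0,\dots,f_{2n+4}$ such that
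$$P(\theta,\chi)=\Big\{f_0+\sum_{a\in R}f_a:\ R\subseteq\{1,\dots,2n+4\}\Big\}.$$

> **Algorithm 2: $\mathtt{Main}(K,\alpha,\chi)$.**
> 1. Set $z\leftarrow0$ and run $\mathtt{Emit}_K[f_0-TW_K]$.
> 2. For $a=1,\dots,2n+4$, choose freely whether to run $\mathtt{Emit}_K[f_a]$.
> 3. Make dummy calls to $\mathtt{Read}_K$ until it has been called exactly $T/2$ times.

The scheme of Theorem 1 is the union of the configuration graphs of these programs over all $(K,\alpha,\chi)$, together with some squares that fill the interior of the disc.

## 4 Applications and Lower Bounds

### 4.1 Proximal Operator and Sliding Maxima

Theorem 1 and Lemmas 1 and 2 reduce (1), exactly and for all weights, to a quadratic flow problem with $p\,r^{o(1)}$ arcs. Every variable needs an arc, so this is optimal up to the factor $r^{o(1)}$.

Chen et al. [15] solve flow problems with $E$ arcs, separable convex quadratic costs and polynomially bounded integer data to inverse-polynomial error in time $E^{1+o(1)}$, with high probability. Our cost is strongly convex in $\bar\xi$, and $r^2\le p$. For such data, the solution of (1) can therefore be computed to accuracy $p^{-c}$ in time $p^{1+o(1)}$, for any fixed $c$.

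Propagating maxima backwards through the graph evaluates every $\|\mathbf w_g\|_\infty$. Hence exact grey-scale dilation by $D_r$ takes a fixed sequence of $r^{o(1)}$ image shifts and pointwise maxima.

### 4.2 Limits of Translation-Invariant Graphs

**Proposition 1 (Lower bounds).**

*(i) Every scheme generating $D_r$ has size $2^{\Omega(\sqrt{\log r})}$.*

*(ii) If each point of $D_r$ is the sum of exactly one path, the size is $\Omega(r^{1/15})$.*

*(iii) Delete a uniformly random subset of the extreme points of $D_r$. With probability $1-o(1)$, every scheme generating the remaining window has size $\Omega(r^{2/3}/\log r)$.*

Part (i) applies Gusfield's bound for parametric shortest paths [16]. Part (ii) shows that Theorem 1 requires dropping the uniqueness condition of [1]. The windows in (iii) are still the lattice points of convex polygons, so convexity alone does not explain Theorem 1. The proofs are in Appendix C.

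## 5 Conclusion

For circular groups, the flow graph of [1] can be reduced from $\Theta(r^2)$ to $r^{o(1)}$ arcs per pixel without changing the proximal operator. The result is asymptotic, and our constants are far too large for practical radii. For translation-invariant graphs, the logarithm of the optimal cost per pixel lies between $\Omega(\sqrt{\log r})$ and $(\log r)^{3/4+o(1)}$. We have not closed this gap.

## Appendix A. Equivalence of the Graphs

**Proof of Lemma 1.** Given a canonical flow, route the amount on each arc $(g,j)$ along any path from $g$ to $j$. Conversely, decompose a flow in the representing graph into paths from $s$ to $t$. Each starts with an arc $(s,g)$ and ends with an arc $(j,t)$ with $j\in g$, so it can be rerouted through $(g,j)$. Both operations preserve the flows on the arcs at $s$ and $t$. ∎

**Proof of Lemma 2.** Remove the states that lie on no complete path. For each nonfinal state $q$, let $\pi(q)$ be the sum of one chosen path from the initial state to $q$. Set $\pi=0$ at the final state, and add $\pi(q)-\pi(q')$ to the label of each arc $(q,q')$.

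Complete sums are unchanged. Every other sum from the initial state is now a difference of two points of $B$. Every label equals a sum from the initial state, since the chosen paths now have sum zero. Thus all these sums and labels lie in $[-2r,2r]^2$.

Create a vertex $(x,q)$ for each state $q$ and each of the $O(p)$ lattice points $x$ within $\ell_\infty$-distance $2r$ of $X$. For an arc $(q,q')$ with label $v$, join $(x,q)$ to $(x+v,q')$ whenever both exist. Over $X$, the copies of the initial state are the groups, and the copies of the final state are the variables. Variable $y$ is reachable from the group at $x$ exactly when $y-x\in B$. ∎

## Appendix B. Analysis of the Construction

### B.1 The Elementary Programs

We use three published facts about multitape Turing machines.

- Arithmetic, square roots, and sines and cosines on a bounded interval can be computed to $O(n)$ bits in time $n(\log n)^{O(1)}$ [17].
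- A positive definite binary quadratic form with $O(n)$-bit integer coefficients can be Gauss-reduced, with its change of basis, in the same time [18].
- A language decidable in time $t(n)\ge n$ is decidable with read-only input and work space $O(\sqrt{t(n)\log t(n)})$. This is Williams's theorem [19], which builds on Cook and Mertz [20].

**Proof of Lemma 3.** With $O(n)$ bits of precision, we obtain a rational quadratic form whose norm $\|\cdot\|'$ is within a factor $1.01$ of $\|\cdot\|_{\theta,\sigma}$. Reduce it. In this form the basis vectors make an angle between $60^\circ$ and $120^\circ$, so $|x_a|\|e_a\|'\le(2/\sqrt3)\|x\|'$. Let $\ell_a$ be the least power of two that is at least $1.01\|e_a\|'$. Then (5) holds. ∎

Every function passed to $\mathtt{Emit}$ in Section 3 uses a bounded number of basis reductions and $O(\log n)$ of the other operations above. All these functions are therefore fast.

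**Proof of Lemma 4.** For $I_0\le i\le I_k$, take the basis associated with $(\theta|_i,\sigma_i)$. For $a\in\{1,2\}$ and a power of two $w\ge2^{-n}$, define the *atom* $(a,w)$ at scale $i$ to be $(w/\ell_a)e_a$ if $w\ge\ell_a$, and zero otherwise. It is an integer vector whose norm is at most its *weight* $w$.

Suppose a lattice vector has norm at most $A'$ at scale $i$. Expand its two coordinates in binary. By (5) and $\ell_a\ge\sigma_i\ge2^{-n}$, it is a combination of the atoms with $w\le4A'$, with coefficients in $\{-1,0,1\}$. The weights of all these atoms add up to at most $16A'$.

Expand $F$ in this way at scale $I_k$. By (2) and (4), an atom of weight $w$ at scale $i$ has norm at most $2\mu w$ at scale $i-1$. Expand it at that scale, and continue down to $I_0$.

The indices $(a,w)$ in these expansions form a tree that does not depend on $(\theta,z)$. Its total weight at scale $i$ is at most $16A\Lambda^{I_k-i}$. Its depth is at most $\sqrt n+1$. All weights lie between $2^{-n}$ and $2^{O(n)}$, so its degrees are $O(n)$. It therefore has $2^{O(\sqrt n\log n)}$ nodes. The atoms at its leaves are fixed vectors, since $\theta|_{I_0}=\alpha$.

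The program first tests whether $F$ is defined, and aborts if not. It then traverses the tree depth first. On entering a node, it computes that node's coefficient once and keeps it on a stack until it leaves the subtree. At a leaf, it emits the atom times the product of the coefficients on the stack.

For $i\le I_k$, a coefficient at scale $i-1$ depends only on $\theta|_i$. It is computed without querying $z$ or any position beyond $ih$.

The initial test and the coefficients are fast functions with a bounded number of values. By Williams's theorem, each is computed by a machine with $2^{\sqrt n(\log n)^{O(1)}}$ configurations. Treat its accesses to $\theta$ and $z$ as queries and hard-wire its other inputs. Add a clock, and return zero if the time or space bound is exceeded. The resulting program is acyclic even when the answers are inconsistent.

Including the tree node and the stack, there are at most $Q$ states if $C$ is large enough. This choice is not circular. Only finitely many machines are used, and for large $n$ their input length is $O(n)$ with a constant independent of $C$.

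Property (a) follows from the expansions. Under the hypothesis of (b), all coefficients at scales less than $i$ are computed correctly for $\vartheta$. The subtree of a node at scale $i$ then emits $0$ or $\pm1$ times that node's atom. Summing the weights proves (b). ∎

### B.2 Consistent Runs

**Lemma 5 (Accuracy).** *Whenever $W_k$ is defined,*
$$\|W_k-\rho_k\nu(\theta_k)\|_{\theta_k,\delta_k}\le m^{-4}U_k. \tag{6}$$
*Every function passed to $\mathtt{Emit}_k$ has norm at most $\mu^{-2}U_k$ wherever it is defined.*

**Proof.** For $k=0$, (6) follows from $U_0\ge rm^{-7}$ and $m=r^{o(1)}$.

Let $k\ge1$, and use the norm of $(\theta_{k-1},\delta_{k-1})$. Each rounding error in $a_k,b_k,c_k$ is at most $2\ell_2\le2m^{-9}U_{k-1}$. Since $U_{k-1}=m^2U_k/T$, their total contribution to $W_k$ is at most $6m^{-7}U_{k-1}\le6m^{-5}U_k$.

As $d_k\delta_k\le\delta_{k-1}\le m^{-3}$, the Taylor remainder has norm at most
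$$\rho_k\delta_{k-1}^4\big(\tfrac1{24}+\tfrac16\big)\le\tfrac5{24}m^{-4}U_k.$$
The two errors add up to at most $m^{-4}U_k/2$. By (4), passing to the norm of $(\theta_k,\delta_k)$ costs a factor of at most two. This proves (6).

In the norm of $(\theta_{k-1},\delta_{k-1})$, both functions in Algorithm 1 are bounded by
$$Z\rho_k\delta_k\delta_{k-1}+\tfrac12Z^2\rho_k\delta_k^2+(6m^{-7}+Tm^{-4})U_{k-1}.$$
The first two terms add up to at most $2nT\mu^{-3}U_{k-1}\le\frac12\mu^{-2}U_{k-1}$. The last is also at most $\frac12\mu^{-2}U_{k-1}$.

For Algorithm 2, use the norm of $(\theta,\delta_K)$. We have $\|y-r\nu(\theta)\|\le5m^{12}\omega$ and $r\delta_K^2=TU_K$. Hence
$$\|f_0-TW_K\|\le5m^{12}\omega+8\omega+Tm^{-4}U_K\le6Tm^{-2}U_K\le\mu^{-2}U_K.$$
Each other $f_a$ is a difference of two points of $\Pi$, so its norm is at most $16\omega\le\mu^{-2}U_K$. ∎

A *run* is an execution that ends without aborting, and its *sum* includes the emissions of all nested calls. A run is *consistent with $\theta$* if every bit guessed in line 2 of Algorithm 1 during the run is the corresponding bit of $\theta$.

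**Lemma 6 (Effect of a consistent run).** *A run of $\mathtt{Step}_k^\pm$ consistent with $\theta$ has sum $W_k$, which is in particular defined. A run of $\mathtt{Main}$ consistent with $\theta$ has its sum in $P(\theta,\chi)$. Conversely, if $\theta_0,\dots,\theta_K$ are regular and the patch is defined, each point of the patch is the sum of a run.*

**Proof.** We show by induction that a consistent run of $\mathtt{Step}_k^\pm$ has sum $W_k$, answers correctly, and changes the register by $\pm(d_k,d_k^2)$, where $d_0=0$. The case $k=0$ is clear.

For $k\ge1$, each call to $\mathtt{Read}_{k-1}$ answers correctly and restores the register. Lemma 4(a) thus applies to lines 1 and 3. They do not abort, so their functions are defined. Together they emit
$$d_ka_k+d_k^2b_k+c_k-TW_{k-1}.$$
The $T$ runs of $\mathtt{Step}_{k-1}^\pm$ add $TW_{k-1}$, which completes the induction.

In the same way, a consistent run of $\mathtt{Main}$ has sum $f_0+\sum_{a\in R}f_a$, where $R$ is the set chosen in its line 2.

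For the converse, guess the bits of $\theta$ throughout and choose any $R$. All functions are defined. At every moment the register is a sum of pairs $(d_k,d_k^2)$ over distinct levels, so it stays in range. The execution therefore does not abort. ∎

### B.3 Correctness of the Scheme

**Proposition 2 (No path leaves the disc).** *Every run of $\mathtt{Main}$ has its sum in $D_r$.*

**Proof.** Let $v$ be the sum.

*Locating the direction.* The run contains $T^{K+1}\le m$ copies of $W_0$, and at most $T^{K+1-k}=r/\rho_k$ executions of $\mathtt{Emit}_k$. The hypothesis of Lemma 4(b) is empty for $i=I_0$. Therefore
$$|v-r\nu(\alpha)|\le m+\frac{16r}{\mu^2\delta_0}\sum_{k=0}^K\delta_k^2\Lambda^{kL}
=m+\frac{16r\delta_0}{\mu^2}\sum_{k=0}^K\Big(\frac{32^L}{m}\Big)^k\le\frac{r\delta_0}8.$$
Hence $v=|v|\nu(\varphi)$ for some $\varphi$ with $|\varphi-\alpha|<\delta_0/4$. Fix this $\varphi$.

*Slack and faithfulness.* The *slack* of a run of $\mathtt{Step}_k^\pm$ with sum $x$ is $\rho_k-\langle x,\nu(\varphi)\rangle$. The slack of the main run is $r-\langle v,\nu(\varphi)\rangle=r-|v|$.

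Call a run *$i$-faithful* if there is an angle $\vartheta=\vartheta|_i$ such that all guesses of the run at positions at most $ih$ agree with $\vartheta$, and
$$\varphi\in[\vartheta-\sigma_i/4,\ \vartheta+3\sigma_i/4). \tag{7}$$
For each $i$ these intervals are disjoint, so all $i$-faithful runs have the same $\vartheta$. Every run is $I_0$-faithful.

A run of $\mathtt{Step}_k^\pm$ *fails at $i$* if $i$ is the least index in $(I_0,I_k]$ for which it is not $i$-faithful. We use the same definition for the main run, with $k=K$.

A run of $\mathtt{Step}_k^\pm$ that does not fail is consistent with a level-$k$ angle within $\delta_k$ of $\varphi$. By Lemma 6, (3) and (6), its slack is at least $-2m^{-4}U_k$. We claim that a run failing at $i$ has slack at least
$$G_{k,i}=\tfrac1{64}U_k\Lambda^{I_k-i}. \tag{8}$$
The claim is empty for $k=0$. Let $k\ge1$, and assume it for $k-1$.

*Case 1: $i>I_{k-1}$.* The run is $I_{k-1}$-faithful and guesses block $k$ only once. It is therefore consistent with a level-$k$ angle $\theta$. Since it is not $i$-faithful, (7) is false for $\theta|_i$.

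By (2), $\Delta=|\varphi-\theta|$ satisfies $\delta_k/4\le\sigma_i/4\le\Delta\le\delta_0$. By Lemma 6, (3) and (6), the slack is at least
$$\rho_k(1-\cos\Delta)-m^{-4}U_k\Big(1+\frac\Delta{\delta_k}\Big)\ge\rho_k\Delta^2\Big(\frac13-\frac{20}{m^4}\Big)\ge\frac{\rho_k\sigma_i^2}{64}.$$
This is at least $G_{k,i}$, because $\sigma_i=\delta_k\mu^{I_k-i}$ and $\mu^2\ge\Lambda$.

*Case 2: $i\le I_{k-1}$.* The run consists of $T$ subruns of $\mathtt{Step}_{k-1}^\pm$ and at most $3n$ executions of $\mathtt{Emit}_{k-1}$. Its slack is the sum of the slacks of the subruns, minus the components along $\nu(\varphi)$ of the emitted totals.

All subruns are faithful at every index less than $i$. Since $\vartheta$ in (7) is unique, at least one subrun fails at $i$. That subrun has slack at least $G_{k-1,i}$. Every other subrun has slack at least $-2m^{-4}U_{k-1}$.

Each answer about an angle position is a guess made at that position. As the run is $(i-1)$-faithful, Lemma 4(b) applies at scale $i-1$. By (3) and (7), each emitted total has component at most
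$$32\mu^{-2}U_{k-1}\Lambda^{I_{k-1}-i+1}=\frac{2^{16}}{\mu}\,G_{k-1,i}$$
along $\nu(\varphi)$. The slack of the run is therefore at least
$$G_{k-1,i}\Big(1-\frac{128T}{m^4}-\frac{3\cdot2^{16}n}{\mu}\Big)\ge\tfrac12G_{k-1,i}. \tag{9}$$
Finally, $G_{k,i}/G_{k-1,i}=32^LT/m\le1/2$. This proves (8).

*The main run.* If it does not fail, it is consistent, and Lemma 6 places $v$ in a patch, hence in $D_r$.

Suppose it fails at $i$. It consists of $T$ runs of $\mathtt{Step}_K^\pm$ and at most $3n$ executions of $\mathtt{Emit}_K$, and $r=T\rho_K$. The derivation of (9) applies with $K$ in place of $k-1$, and gives $r-|v|\ge G_{K,i}/2>0$. Since $v$ is an integer vector, $v\in D_r$. ∎

**Proposition 3 (Every boundary pixel is reached).** *Every $v\in D_r$ with $r-|v|\le rm^{-8}$ is the sum of a run of $\mathtt{Main}(K,\alpha,\chi)$ for some $K,\alpha,\chi$.*

**Proof.** Write $v=|v|\nu(\varphi)$ with $0\le\varphi<2\pi$, and put $\gamma=r-|v|$. Let $M(\psi,\sigma)$ be the least $M$ such that two independent lattice vectors have $\|\cdot\|_{\psi,\sigma}$-norm at most $M$. It lies in $[\sigma,1]$ and is nondecreasing in $\sigma$.

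Of two independent lattice vectors, one has a nonzero second coordinate. Thus (5) gives $M(\theta,\sigma)\le\ell_2\le4M(\theta,\sigma)$.

Choose the largest $K$ such that, for all $0\le k\le K$,
$$\gamma\le m^{-2}r\delta_k^2\qquad\text{and}\qquad M(\varphi,\delta_k)\le m^{-11}r\delta_k^2. \tag{10}$$
Both conditions hold for $k=0$. The second forces $\delta_k\ge1/r$, so $K$ exists and is an allowed depth. Write $\delta=\delta_K$.

Round $\varphi$ down to a multiple $\theta$ of $m^{-2}\delta$, and obtain $\alpha$ by clearing the free bits of $\theta$. Then $|\varphi-\theta_k|\le\delta_k$ for all $k\le K$. By (4), the basis for $(\theta_k,\delta_k)$ has $\ell_2\le8M(\varphi,\delta_k)$. By (10), every $\theta_k$ is regular.

With $\Delta=\varphi-\theta$, we have
$$\|v-r\nu(\theta)\|_{\theta,\delta}\le\gamma+r(\Delta^2/2+\delta\Delta)\le3m^{12}\omega.$$
Some allowed $\chi$ therefore gives $\|v-y\|_{\theta,\delta}\le\omega/\sqrt2+\omega/4<\omega$. Thus $v\in\Pi\cap D_r$.

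By Lemma 6, it remains to show that the patch is defined. One condition in (10) is false for $k=K+1$.

If the second is false, the basis for $(\theta,\delta)$ satisfies
$$\ell_2\ge\tfrac12M(\varphi,\delta)\ge\tfrac12M(\varphi,\delta/m)>\tfrac12m\omega>8\omega.$$

If the first is false, then $\gamma>m^{10}\omega$. By (4), every $x\in\Pi$ satisfies $\|x-v\|_{\varphi,\delta}\le18\omega$. Hence
$$|x|^2\le(r-\gamma+18\omega)^2+(18\omega/\delta)^2\le(r-\gamma/2)^2+324m^{-14}r\omega\le r^2,$$
so $\Pi\subseteq D_r$. In both cases the patch is defined. ∎

**Proof of Theorem 1.** A configuration of $\mathtt{Main}$ consists of the register and a stack of $O(L)$ local states. A local state records a line number, a state of $\mathtt{Emit}$, loop and call counters, a position $q$, a sign and one bit. It has $\mu^{O(1)}$ possible values. No digit is stored in it, because the guess and the register update form a single transition.

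There are thus $m^{O(1)}$ configurations, each with at most $m$ outgoing transitions. Label each transition by the vector it emits, or by zero. This graph is acyclic, and its complete paths are the runs. Join the graphs for the $m^{O(1)}$ triples $(K,\alpha,\chi)$ in parallel. By Propositions 2 and 3, the result generates a subset of $D_r$ that contains every point with $r-|v|\le rm^{-8}$.

Now tile $\mathbb Z^2$ by squares whose side is a power of two in $(rm^{-8}/4,\ rm^{-8}/2]$. Every remaining point of $D_r$ lies in a tile contained in $D_r$. There are $O(m^{16})$ such tiles. Each is generated with $O(n)$ arcs by choosing the binary digits of two coordinates. Add these schemes in parallel.

The union generates exactly $D_r$ and has size $m^{O(1)}$. Enumerating its configurations and transitions takes time $m^{O(1)}$. Since $\log m=n^{3/4}(\log n)^{O(1)}$, the theorem follows. ∎

## Appendix C. Proof of the Lower Bounds

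Let $V=\Theta(r^{2/3})$ be the number of extreme points of $D_r$ [14]. In the plane, the number of extreme points is subadditive under unions and under Minkowski sums. Consider a scheme of size $S$ in which every state lies on a complete path. It has at most $S+1$ states.

**(i)** Let $V_j$ be the largest number of extreme points of the set of sums of paths with at most $j$ arcs between two fixed states. Then $V_1\le S$. Splitting paths at a middle state gives $V_{2j}\le2(S+1)V_j$. Hence $V\le S(2S+2)^{\lceil\log_2S\rceil}$, which proves the bound.

**(ii)** There are exactly $|D_r|$ complete paths. Put $N=|D_r|^{1/6}=O(r^{1/3})$. Follow a complete path from its initial state $a$, and mark the first arc whose head is reached from $a$ by more than $N$ paths. Restart from that head and repeat.

Six marks would give more than $N^6$ complete paths, so there are at most five. The endpoints of each remaining piece are joined by at most $N$ paths.

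For each sequence of marks that occurs, the sums of all paths through those arcs form a translate of a Minkowski sum of at most six sets of size at most $N$. This subset of $D_r$ contains at most $6N$ extreme points of $D_r$. Thus $V\le6N(S+1)^5$, and $S=\Omega(r^{1/15})$.

**(iii)** There are $2^V$ equally likely windows. By the normalization in Appendix A, all labels may be taken in $[-2r,2r]^2$. Schemes of size at most $S\le r$ therefore generate only $2^{O(S\log r)}$ such windows. Taking $S=cV/\log r$ for a small constant $c$ proves the claim. ∎
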